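# The parallel time of common equilibrium and fixed point problems is quadratic unless all circuits can be sped up

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the parallel time needed to find an approximate common solution of finitely many equilibrium and fixed point problems given by explicit rational data. The bifunctions are affine and pseudomonotone on the nonnegative orthant, the mappings are halfspace projections or nonexpansive maps $x\mapsto|Ax+b|$, and the data are normalized. Algorithms may use quasi-polynomially many processors, and time is counted up to polylogarithmic factors in the input length. Suppose that one monotone subproblem must be solved with residual $\varepsilon$ and all others with residual $\delta\ge\varepsilon$. A proximal-extragradient method then takes time $1/(\varepsilon\delta)$. For $\delta\approx\varepsilon^\theta$, with any rational $\theta\in(0,1]$, we prove that the exponent $1+\theta$ can be lowered if and only if all Boolean circuits can be evaluated in parallel time polynomially smaller than their depth. Such a speedup would put every polynomial-time problem in linear space. Barring it, the optimal exponent for equal tolerances is $2$ among all deterministic algorithms, already for one monotone bifunction and one redundant halfspace, although the bifunction alone is solved in time $1/\varepsilon$. The hard instances have quasi-polynomial dimension.

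**Keywords** Equilibrium problem · Fixed point problem · Common solution · Parallel computation · Lower bound · Multilinearity test

**Mathematics Subject Classification** 90C33 · 68W10 · 68Q17 · 47H09

## 1 Introduction

Let $C$ be a closed convex set in a Hilbert space and let $f:C\times C\to\mathbb R$ vanish on the diagonal. An equilibrium of $f$ is a point $x^*\in C$ with $f(x^*,y)\ge0$ for every $y\in C$, and $EP(f,C)$ denotes the set of equilibria. The following problem contains convex feasibility and the common solution of variational inequalities [7].

**Problem 1.1** Given bifunctions $f_1,\dots,f_N$ and mappings $S_1,\dots,S_M$, find a point of
$$\Omega=\bigcap_{i=1}^N EP(f_i,C)\cap\bigcap_{j=1}^M Fix(S_j).$$

Parallel methods for Problem 1.1 were given by Hieu, Muu and Anh [17] and by Hieu, Thai and Kumam [18]. The latter paper lowers the cost of an iteration, weakens the assumptions, and tests its methods on Nash–Cournot bifunctions and halfspaces. Its subproblems are treated simultaneously, but its iterations still run one after another. We ask how much of this remaining sequential work can be removed by any algorithm.

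We work with data of the same kind as in those tests. Let $C=\mathbb R^d_+$ and
$$f_i(x,y)=\langle F_i(x),y-x\rangle,\qquad F_i(x)=G_ix+p_i .$$
Norms are Euclidean or spectral. The operations $|x|$, $x^+$, $x^-=(-x)^+$ and $\min$ act coordinatewise. Accuracy is measured by the usual residuals $\|x-S_jx\|$ and
$$r_i(x)=\|x-(x-F_i(x))^+\|=\|\min\{x,F_i(x)\}\| .$$

**Condition 1**

A1. Each $f_i$ is pseudomonotone on $C$, that is, $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$, and $\|G_i\|\le1$.

A2. $f_1$ is monotone, that is, $\langle G_1x,x\rangle\ge0$ for all $x\in\mathbb R^d$.

A3. Each $S_j$ is the projection onto a halfspace or a map $x\mapsto|Ax+b|$ with $\|A\|\le1$.

A4. $\Omega$ contains a point of norm at most $1$.

**Problem 1.2** The input consists of rational data satisfying Condition 1 and integers $K\ge K'\ge1$ written in unary. Put $\varepsilon=1/K$ and $\delta=1/K'$. Find $x\in C$ with
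$$r_1(x)\le\varepsilon,\qquad r_i(x)\le\delta\quad(i\ge2),\qquad\|x-S_jx\|\le\delta\quad(j\ge1).$$
For a fixed rational $\theta\in(0,1]$, we write $\mathcal P_\theta$ for the case $K'=\lceil K^\theta\rceil$.

In $\mathcal P_1$ all tolerances are equal. There A2 is no restriction, since one may add the bifunction $f_1=0$.

The hybrid method of [18] solves $\mathcal P_1$ in $O(\varepsilon^{-2})$ iterations (Remark 3.1). A single nonexpansive mapping or monotone operator needs only about $\varepsilon^{-1}$ iterations [10, 22]. One may therefore hope to accelerate the methods for systems. One may also hope to do much better by using the matrices directly, as Newton and interior point methods do.

Known lower bounds do not settle this. The bounds of [19, 26] for fixed points and of [6, 11] for parallel convex optimization are oracle bounds, and they do not apply to an algorithm that reads the data. For example, the extremal map of [26] is affine, and explicit linear systems are solvable in polylogarithmic parallel time [9]. The P-completeness results for linear programming and its variants [12, 20, 30] do concern explicit data, but they give no sharp dependence on a normalized residual. Limits on polynomial parallel speedup for P-complete problems were studied by Condon [8]. We know of no earlier sharp bound for Problem 1.1 with explicit data.

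Our results are as follows. Algorithms are deterministic and use at most quasi-polynomially many processors. The symbol $\widetilde O$ hides powers of the logarithm of the input length.

(a) Problem 1.2 can be solved in parallel time $\widetilde O(1/(\varepsilon\delta))$ (Theorem 3.1). Thus $\mathcal P_\theta$ takes time $\widetilde O(K^{1+\theta})$, and a single monotone problem takes time $\widetilde O(K)$.

(b) The evaluation of a Boolean circuit of size $s$ and depth $T$ reduces to an instance of $\mathcal P_\theta$ of size $2^{O(\log^2s)}$ with $K^{1+\theta}\le T(\log s)^{O(1)}$ (Theorem 5.1). One monotone bifunction and one halfspace suffice. So do two monotone bifunctions or, for $\theta=1$, two nonexpansive mappings.

(c) The exponent $1+\theta$ is optimal if and only if circuit evaluation has no polynomial parallel speedup (Theorem 5.2). In particular, it is optimal if some problem in $\mathrm P$ cannot be solved in linear space.

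The main results are (b) and (c). The difficulty is clearest for $\theta=1$. A solution that stores $T$ states of unit length has norm $\sqrt T$. A relative residual near $T^{-1/2}$ then allows errors whose sum along the computation far exceeds the length of a state. So we cannot argue that an approximate solution follows the computation.

Instead, we use the simulation only to ensure that an exact common solution exists. We append a short nonexpansive test, which accepts a vector only if it is close to an encoding of the correct values of all gates. The halfspace requires the test to accept. Errors cannot accumulate within the test, so every approximate common solution reveals the value of the circuit.

Several tools come from interactive proofs. These are multilinear extensions and summation one variable at a time [23], degree reduction [28], their use for general computations [15, 16], and multilinearity tests [2, 14]. We encode a function by a unit vector in the same way as Raz [27]. Compositions of linear contractions and absolute values also occur in the theory of Lipschitz networks [1, 25]. Our task is to carry out both the computation and the test with such compositions, with only logarithmic overhead in length.

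Sect. 2 fixes the model of computation and collects auxiliary facts. Sect. 3 proves the upper bound. Sect. 4 constructs the simulation and the test, and Sect. 5 derives the lower bound.

## 2 Preliminaries

We begin with the basic estimate for the extragradient step of Korpelevich [21]; see also [13, Chapter 12].

**Lemma 2.1** *Let $F$ be $1$-Lipschitz and let $x,x^*\in C$. Put $y=(x-\frac12F(x))^+$ and $E_F(x)=(x-\frac12F(y))^+$. Then*
$$\|E_F(x)-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-y\|^2-\langle F(y),y-x^*\rangle. \tag{1}$$

*Proof* Put $v=E_F(x)$. The projection inequality for $v$ gives
$$\|v-x^*\|^2\le\|x-x^*\|^2-\|x-v\|^2+\langle F(y),y-v\rangle-\langle F(y),y-x^*\rangle .$$
The two middle terms add up to $-\|x-y\|^2-\|y-v\|^2+2\langle x-\frac12F(y)-y,v-y\rangle$. By the projection inequality for $y$, the last term here is at most $\langle F(x)-F(y),v-y\rangle\le\frac14\|x-y\|^2+\|v-y\|^2$. □

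A *parallel algorithm* is a deterministic concurrent-read, exclusive-write parallel random access machine. On inputs of $n$ bits it has words of $(\log n)^{O(1)}$ bits and a quasi-polynomial number, $2^{(\log n)^{O(1)}}$, of processors and memory cells. No restriction is placed on how it uses the input.

A *circuit* is a list of NAND gates, one of which is the output. Each of the two arguments of a gate is a Boolean constant or an earlier gate. The *depth* is the largest number of gates on a directed path. We use three standard facts [4, 29].

F1. A function of quasi-polynomial output length whose bits are computable in polylogarithmic space can be computed in polylogarithmic parallel time. This covers rational arithmetic, comparisons and matrix-vector products.

F2. Let $t$ be at most quasi-polynomial. Each bit produced by $t$ steps of a parallel algorithm on a given input is the value of a circuit of quasi-polynomial size and depth $t(\log n)^{O(1)}$. This circuit can be constructed in polylogarithmic space.

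F3. A circuit of size $s$ and depth $T$ can be evaluated in space $O(T\log s)$.

**Hypothesis H** For no $\gamma<1$ is there a parallel algorithm which, given a circuit of size $s$ and a bound $T\le s$ on its depth, finds its value in time $T^\gamma(\log s)^{O(1)}$.

**Lemma 2.2** *Suppose that H fails. Then, for every $\eta>0$, circuits can be evaluated in parallel time $T^\eta(\log s)^{O(1)}$. Moreover, for every $\eta>0$, each problem in $\mathrm P$ can be solved in parallel time $O(n^\eta)$, and also in space $O(n^\eta)$.*

*Proof* Let $\gamma\in(0,1)$ be an achievable exponent, and let $\gamma'$ be any achievable exponent. By F1 and F2, a run of the algorithm with exponent $\gamma'$ can be converted in polylogarithmic time into a circuit of quasi-polynomial size and depth $T^{\gamma'}(\log s)^{O(1)}$. Evaluating this circuit with exponent $\gamma$ shows that $\gamma\gamma'$ is achievable. Hence every power of $\gamma$ is achievable.

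A polynomial-time computation reduces in logarithmic space to a circuit of polynomial size, which gives the time bound for $\mathrm P$. The space bound follows from F2 and F3, where the description of the circuit is recomputed whenever it is needed. □

Let $\mathbb F$ be a finite field with $q$ elements. For two functions on the same finite set, $\Delta(g,g')$ denotes the fraction of points at which they differ. A function on $\mathbb F^m$ is *multilinear* if it is affine in each variable. Every $w:\{0,1\}^m\to\mathbb F$ has a unique multilinear extension $\widehat w$. By the Schwartz–Zippel lemma, distinct multilinear functions satisfy $\Delta\ge1-m/q$.

For $g:\mathbb F^m\to\mathbb F$, let $\Delta_i(g)$ be the least distance from $g$ to a function that is affine in the $i$th variable. Put
$$\sigma(g)=\sum_{i=1}^m\big(\Delta_i(g)+1/q\big).$$
The next lemma is a version of the multilinearity test of [2, 14]. We prove it in the form that we need.

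**Lemma 2.3** *If $\sigma(g)<1/10$, then $\Delta(g,P)\le2\sigma(g)$ for some multilinear $P$.*

*Proof* Let $h_i$ attain $\Delta_i(g)$, and let $P$ be any multilinear function. On a line in direction $i$, let $a$ and $b$ be the fractions of points where $g\ne P$ and $g\ne h_i$, respectively. If $P=h_i$ on the line, then $a=b$. Otherwise $P$ and $h_i$ agree at no more than one point, and $1-a\le b+1/q$. In both cases $a(1-a)\le b+1/q$.

The Efron–Stein inequality [5, Theorem 3.1] bounds the variance of a function of independent variables by the sum of its mean conditional variances in the separate variables. Applied to the indicator of $\{g\ne P\}$, it gives
$$\Delta(g,P)\big(1-\Delta(g,P)\big)\le\sigma(g).$$
It therefore suffices to find $P$ with $\Delta(g,P)\le1/2$.

We use induction on $m$, the case $m=0$ being trivial. Write $h=h_m$, and let $g^c,h^c$ be obtained by setting the last variable equal to $c$. The numbers $s_c=\sigma(g^c)+\Delta(g^c,h^c)$ have mean $\sigma(g)-1/q<(1-1/q)/10$. Hence $s_c<1/10$ for at least two values of $c$. For two such values, the induction hypothesis gives multilinear functions $P^c$ with $\Delta(P^c,h^c)\le2s_c<1/5$.

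Let $P$ interpolate these two functions affinely in the last variable. Then $P=h$ on more than $3/5$ of the lines in direction $m$. Thus $\Delta(g,P)<1/10+2/5=1/2$. □

## 3 Parallel proximal-extragradient method

The method of this section combines standard steps. A long proximal step is used for $f_1$, and extragradient or Mann steps are used for the other subproblems.

Put $\lambda=\lceil\delta/\varepsilon\rceil$ and $\rho=\varepsilon^2/1000$. For $x\in C$, let $Jx$ be the unique $z\in C$ such that
$$\langle\lambda F_1(z)+z-x,\,y-z\rangle\ge0\qquad\text{for all }y\in C. \tag{2}$$

**Algorithm 3.1 (Parallel proximal-extragradient method)**

**Initialization.** Set $x_0=0$ and $n=0$.

**Step 1.** Compute $u_n\in C$ with $\|u_n-Jx_n\|\le\rho$. If $\|x_n-u_n\|>\delta/4$, set $x_{n+1}=u_n$ and go to Step 4.

**Step 2.** Test simultaneously whether $r_i(x_n)\le\delta/4$ for $i\ge2$ and $\|x_n-S_jx_n\|\le\delta/4$ for $j\ge1$. If all tests succeed, output $u_n$ and stop.

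**Step 3.** Take the first failed test and compute $E_{F_i}(x_n)$ or $\big(\frac12(x_n+S_jx_n)\big)^+$ accordingly. Round this point to a dyadic point $x_{n+1}\in C$, with error at most $\rho$.

**Step 4.** Increase $n$ by one and return to Step 1.

Fix $x^*\in\Omega$ with $\|x^*\|\le1$. Pseudomonotonicity gives
$$\langle F_i(y),y-x^*\rangle\ge0\qquad(y\in C,\ 1\le i\le N). \tag{3}$$

**Lemma 3.1** *Let $x\in C$ and $\|x-x^*\|\le1$. Then:*

(i) $\|Jx-x^*\|^2\le\|x-x^*\|^2-\|x-Jx\|^2$ *and* $r_1(Jx)\le\|x-Jx\|/\lambda$.

(ii) *A point of $C$ within $\rho$ of $Jx$, with coordinates of $O(\log(2dK))$ bits, can be found in parallel time $\widetilde O(\lambda)$.*

*Proof* (i) Put $z=Jx$. From (2) with $y=x^*$ and (3) we get $\langle z-x,x^*-z\rangle\ge0$, which is the first inequality. The second holds because (2) means $\min\{z,F_1(z)+(z-x)/\lambda\}=0$.

(ii) The operator $F(y)=(\lambda F_1(y)+y-x)/(\lambda+1)$ is $1$-Lipschitz and strongly monotone with modulus $\mu=1/(\lambda+1)$. Hence $\langle F(y),y-z\rangle\ge\mu\|y-z\|^2$ on $C$. By (1), for $v\in C$,
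$$\|E_F(v)-z\|\le(1-3\mu/8)^{1/2}\|v-z\|\le(1-\mu/6)\|v-z\| .$$
Iterate $E_F$ from $x$, rounding within $C$ with error at most $\mu\rho/12$ after each step. Since $\|x-z\|\le1$, the error after $k$ steps is at most $(1-\mu/6)^k+\rho/2$. So $O(\lambda\log(1/\rho))$ steps suffice, and each takes time $\widetilde O(1)$ by F1. □

**Theorem 3.1** *Under Condition 1, Algorithm 3.1 solves Problem 1.2 in parallel time $\widetilde O(1/(\varepsilon\delta))$.*

*Proof* Suppose that $\|x_n-x^*\|\le1$ and that the algorithm does not stop at iteration $n$. Then $x_{n+1}$ lies within $\rho$ of a point $v$ whose squared distance to $x^*$ is smaller than that of $x_n$. The decrease is at least:

- $(\delta/4-\rho)^2$ if $v=Jx_n$, by Lemma 3.1;
- $\frac34(\delta/8)^2$ if $v=E_{F_i}(x_n)$, by (1), (3) and $\|\min\{x_n,\frac12F_i(x_n)\}\|\ge\frac12r_i(x_n)$;
- $\frac14(\delta/4)^2$ for the Mann step, by the parallelogram law.

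Each of these numbers is at least $\delta^2/100$. Therefore
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\delta^2/100+3\rho\le\|x_n-x^*\|^2-\delta^2/200 .$$
By induction there are $O(\delta^{-2})$ iterations. Each takes time $\widetilde O(\lambda)$, which gives the stated bound.

All residuals are $2$-Lipschitz. At termination, Lemma 3.1 gives $r_1(u_n)\le(\delta/4+\rho)/\lambda+2\rho\le\varepsilon$. Every other residual at $u_n$ is at most $\delta/4+2\|x_n-u_n\|\le\delta$. □

**Remark 3.1** The hybrid method [18, Algorithm 3.1] solves $\mathcal P_1$ in $O(\varepsilon^{-2})$ iterations. In the notation of that paper, take $\lambda=1/4$, $k=4$, $\gamma_n=1/2$ and all starting points equal to $0$. Put
$$a_n=\|x_{n+1}-x_n\|^2,\qquad b_n=\max_i\|y_n^i-y_{n-1}^i\|^2 .$$
Relations (22), (23) and (26) of [18] do not require $S_j(C)\subset C$. They give $\sum a_n\le1$ and
$$\|z_{n+1}^i-x_{n+1}\|^2\le\|y_{n+1}^i-x_{n+1}\|^2\le a_n+4a_{n-1}+\tfrac14b_n-\tfrac12\|y_{n+1}^i-y_n^i\|^2 .$$
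Thus $b_{n+1}\le2a_n+8a_{n-1}+b_n/2$, so $\sum b_n\le20$. Here $y^i_{n+1}=(x_n-\frac14F_i(y_n^i))^+$ and $z^i_{n+1}=\frac12(y^i_{n+1}+S_iy^i_{n+1})$. It follows that the largest squared residual at $x_{n+1}^+$ is $O(a_{n-1}+a_n+b_n+b_{n+1})$. These quantities have a sum bounded by an absolute constant, which proves the claim.

## 4 Nonexpansive simulation and testing of circuits

A *fold* is a map $y\mapsto|Ay+b|$ between Euclidean coordinate spaces, where $A$ and $b$ are rational and $\|A\|\le1$. A *chain* of length $D$ is a composition of $D$ folds. Its *weight* is the sum of the norms of its vectors $b$, and it is *homogeneous* if its weight is zero.

Every chain is nonexpansive. Each intermediate vector has norm at most the norm of the input plus the weight.

On nonnegative inputs, chains $\Psi_1,\dots,\Psi_k$ can be combined into the chain
$$y\mapsto\tfrac1k\big(\Psi_1(y),\dots,\Psi_k(y)\big). \tag{4}$$
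To do so, make $k$ copies of $y/k$, divide all vectors $b$ by $k$, and pad the shorter chains with identity matrices. The length exceeds the largest length by one, and the weight is at most the mean of the weights.

Fix a circuit with $2^m$ gates and depth at most $T\le2^m$. By adding unused gates, we may assume that $m$ exceeds any given absolute constant. Let $\mathbb F$ be the field with $q=2^{4m}$ elements. Each $a\in\mathbb F$ has a unique square root. The character $\chi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}$ is the trace to the two-element field, satisfies
$$\chi(a^2)=\chi(a),\qquad\sum_{r\in\mathbb F}\chi(ar)=0\quad(a\ne0).$$

A *table* is a function $g:Z\to V$, where $Z$ and $V$ are powers of $\mathbb F$. We encode it by the rational unit vector
$$\psi[g]=|Z|^{-1/2}\sum_{z\in Z}e_{(z,g(z))}\in\mathbb R^{Z\times V}.$$
Then
$$\|\psi[g]-\psi[g']\|^2=2\Delta(g,g'). \tag{5}$$
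A chain $\Phi$ *realizes* an operation $g\mapsto g'$ with error $\eta$ if $\|\Phi(\psi[g])-\psi[g']\|\le\eta$ for every admissible $g$. Since chains are nonexpansive, errors at most add under composition.

**Lemma 4.1** *Each of the following operations is realized by a homogeneous chain of length $O(1)$ with error $O(q^{-1/2})$. In* (iii)–(v), *$g$ maps $Z\times\mathbb F$ to $\mathbb F$.*

(i) *Pass from $g$ to $g\circ\pi$, for a fixed surjection $\pi:Z'\to Z$ with fibres of equal size.*

(ii) *Pass from $g$ to $z\mapsto\varphi(z,g(z))$, for a fixed function $\varphi$.*

(iii) *If $g(z,r)$ is affine in $r$, pass to $z\mapsto(g(z,0),g(z,1))$.*

(iv) *If $g(z,r)=c_0(z)+c_1(z)r+c_2(z)r^2$, pass to $(z,u)\mapsto c_2(z)+c_1(z)^2u$.*

(v) *For $g$ as in* (iv), *pass to the table that is affine in $r$ and agrees with $g$ at $r=0$ and $r=1$.*

*Proof* (i) Use the isometry $(Ay)(z',v)=(|Z|/|Z'|)^{1/2}y(\pi z',v)$.

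(ii) Let $W$ be the orthogonal matrix on $\mathbb R^V$ with entries $|V|^{-1/2}\chi(u\cdot v)$. The first fold uses the isometry
$$e_{(z,v)}\mapsto e_{(z,\varphi(z,v))}\otimes We_v .$$
After absolute values are taken, $\psi[g]$ has become $\psi[g']\otimes|V|^{-1/2}\mathbf 1$. The second fold takes the inner product with the unit vector $|V|^{-1/2}\mathbf 1$ in the last factor.

(iii) Identify an affine function $\ell:\mathbb F\to\mathbb F$ with the pair $(\ell(0),\ell(1))$. Let $B$ be the matrix with rows $\psi[\ell]-q^{-3/2}\mathbf 1$. For every function $h:\mathbb F\to\mathbb F$,
$$(B\psi[h])_\ell=1-\Delta(h,\ell)-1/q. \tag{6}$$
The rows are orthogonal to $\mathbf 1$, so (6) also gives their Gram matrix. Its entries are $1-1/q$ on the diagonal, $-1/q$ for distinct functions of equal slope, and $0$ otherwise. This matrix is an orthogonal projection, so $\|B\|\le1$. Also $\|B\psi[\ell]-e_\ell\|=q^{-1/2}$. Apply $B$ separately for each $z$. Taking absolute values does not increase the distance to a nonnegative vector.

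(iv) For each $z$, apply the orthogonal map
$$(Ay)(u,a)=q^{-1}\sum_{r,v}\chi(ar+uv)\,y(r,v).$$
Since $\chi(uc_2r^2)=\chi(\sqrt{uc_2}\,r)$, the image of $\psi[g(z,\cdot)]$ has entries
$$q^{-3/2}\chi(uc_0)\sum_r\chi\big((a+uc_1+\sqrt{uc_2})\,r\big).$$
Such an entry equals $\pm q^{-1/2}$ if $a=uc_1+\sqrt{uc_2}$, and is zero otherwise. The fold therefore produces exactly the encoding of $(z,u)\mapsto uc_1+\sqrt{uc_2}$.

By (ii), replace the value $a$ by $a^2u^{-1}$, with the convention $0^{-1}=0$. The result is $c_2+c_1^2u$ whenever $u\ne0$. By (5), the error is at most $\sqrt{2/q}$.

(v) We suppress $z$. The required table is $r\mapsto c_0+(c_1+c_2)r$. By (i) and (ii), form the table $(r,t)\mapsto t^2g(\sqrt r+t^{-1})$. For $t\ne0$ it equals
$$c_2+c_1t+g(\sqrt r)\,t^2 .$$
So we may replace it by this quadratic in $t$, with error at most $\sqrt{2/q}$. Applying (iv) in $t$ gives $(r,u)\mapsto g(\sqrt r)+c_1^2u$. Applying (iii) in $u$ gives $r\mapsto\big(g(\sqrt r),\,g(\sqrt r)+c_1^2\big)$. This pair determines $c_1$. Hence (ii) produces
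$$g(\sqrt r)+c_1(\sqrt r+r)=c_0+(c_1+c_2)r. \qquad\square$$

Index the gates by $z\in\{0,1\}^m$, and let $z_{\rm out}$ be the output gate. For an assignment $w:\{0,1\}^m\to\mathbb F$, argument $j\in\{0,1\}$ of gate $z$ has the value
$$\alpha_w(z,j)=c(z,j)+\sum_{z'\in\{0,1\}^m}\omega(z,j,z')\,w(z').$$
Here the $0$–$1$ functions $c$ and $\omega$ describe the constants and the wires. Define
$$\Gamma w(z)=1+\alpha_w(z,0)\,\alpha_w(z,1).$$
Let $w^*$ be the assignment of the correct Boolean values. By induction on $t$, the assignment $\Gamma^tw$ is correct at all gates of depth at most $t$. Thus $\Gamma^Tw=w^*$ for every $w$, and $w^*$ is the only fixed point of $\Gamma$, even among $\mathbb F$-valued assignments.

**Lemma 4.2** *There are homogeneous chains $\Phi$ and $\Lambda$ of length $O(m)$ such that, for every $w:\{0,1\}^m\to\mathbb F$,*
$$\|\Phi(\psi[\widehat w])-\psi[\widehat{\Gamma w}]\|=O(mq^{-1/2}),\qquad\|\Lambda(\psi[\widehat w])-e_{w(z_{\rm out})}\|=O(mq^{-1/2}).$$

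*Proof* We use the operations of Lemma 4.1. If a table has degree at most two in a variable, then (v), (iii) and (ii) sum it over the values $0,1$ of that variable. Neither this summation nor (v) raises the degree in another variable.

From $\widehat w$, operations (i) and (ii) form the table $\widehat\omega(z,j,z')\widehat w(z')$ on $\mathbb F^{2m+1}$. It has degree at most two in each variable. Sum over the $m$ variables of $z'$ and add $\widehat c(z,j)$. The result is $\widehat{\alpha_w}(z,j)$.

Operations (iii) and (ii) now give $1+\widehat{\alpha_w}(z,0)\widehat{\alpha_w}(z,1)$. This table has degree at most two in each variable and equals $\Gamma w$ on $\{0,1\}^m$. Applying (v) in each variable gives $\widehat{\Gamma w}$. This defines $\Phi$.

For $\Lambda$, multiply $\widehat w$ by the multilinear extension of the indicator of $z_{\rm out}$, and sum over all variables. Both chains use $O(m)$ operations. □

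Lemma 4.2 says nothing about vectors far from the encodings of multilinear functions. The test must handle all nonnegative vectors, and for this we need two further chains. The first uses the relation between sorting and absolute values from [1]. The second uses the fourth moment method [3].

**Lemma 4.3** (i) *Let $V=\mathbb F$ or $V=\mathbb F^2$. There is a chain $\Theta$ of length $O(m)$ and weight $1$ such that, for all nonnegative $y\in\mathbb R^{Z\times V}$,*
$$\|\Theta(y)\|=\min_{g:Z\to V}\|y-\psi[g]\| .$$

(ii) *On $\mathbb R^{2^h}$ there is a homogeneous chain $\nu$ of length two, with intermediate dimension $2^{4h}$ and scalar output, such that $\frac12\|y\|\le\nu(y)\le\|y\|$.*

*Proof* (i) Let $U$ have the orthonormal columns $\frac12(1,1,1,1)^\top$ and $\frac12(1,1,-1,-1)^\top$. For $a,b\ge0$,
$$\big|U^\top|U(a,b)^\top|\big|=(\max\{a,b\},\min\{a,b\})^\top. \tag{7}$$
A tournament with $\log_2|V|$ rounds of such comparisons permutes each block $y(z,\cdot)$ so that a largest entry comes first. A final fold subtracts $|Z|^{-1/2}$ from the first entry of every block. The formula follows, because the minimum is attained when $g(z)$ is the position of a largest entry of $y(z,\cdot)$.

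(ii) Index the coordinates by the field with $2^h$ elements. Let $\pi$ be a uniformly random polynomial of degree at most three over that field. The signs $(-1)^{\operatorname{Tr}\pi(i)}$ are uniform and four-wise independent. Hence the matrix with entries $2^{-2h}(-1)^{\operatorname{Tr}\pi(i)}$ has orthonormal columns.

Use this matrix in the first fold, and the unit row $2^{-2h}\mathbf 1^\top$ in the second. The output is $\mathbb E|X|$, where $X=\sum_i(-1)^{\operatorname{Tr}\pi(i)}y_i$. We have $\mathbb EX^2=\|y\|^2$ and $\mathbb EX^4\le3\|y\|^4$. Hölder's inequality gives $\|y\|/\sqrt3\le\mathbb E|X|\le\|y\|$. □

We can now construct the test.

**Theorem 4.1** *For all sufficiently large $m$, there is a chain $\tau$ on $\mathbb R^{\mathbb F^m\times\mathbb F}$ with scalar output, length $O(m)$ and weight at most $2$ such that:*

(i) $\tau(\Phi^T(\psi[0]))=0$, *where $\Phi^T$ is the $T$-fold iterate of $\Phi$;*

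(ii) *if $y\ge0$ and $\tau(y)\le m^{-4}$, then $\|\Lambda(y)-e_{w^*(z_{\rm out})}\|\le1/2$.*

*All spaces occurring in $\Phi$, $\Lambda$ and $\tau$ have dimension $2^{O(m^2)}$. The three chains can be constructed from the circuit in space $m^{O(1)}$.*

*Proof* Let $B_i$ be the matrix of Lemma 4.1(iii) acting in the $i$th variable. For $y\ge0$, define
$$\Psi_0(y)=\Theta(y),\qquad\Psi_i(y)=\Theta(|B_iy|)\quad(1\le i\le m),\qquad\Psi_{m+1}(y)=\tfrac14|\Phi(y)-y| .$$
The last map is a homogeneous chain: combine $\Phi$ and the identity by (4), then apply $(u,v)\mapsto|u-v|/2$. Let $\Psi$ be the combination (4) of these $m+2$ chains. After padding its output with zeros, put
$$\tau(y)=\big(\nu(\Psi(y))-m^{-4}\big)^+ .$$
The positive part is obtained from (7) with the constant $b=m^{-4}$, followed by subtraction of that constant. The total weight is at most $1+2m^{-4}\le2$.

(i) Put $\psi^*=\psi[\widehat{w^*}]$. By Lemmas 4.1(iii), 4.2 and 4.3, each $\Psi_i(\psi^*)$ has norm $O(mq^{-1/2})$. By Lemma 4.2,
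$$\|\Phi^T(\psi[0])-\psi^*\|=O(Tmq^{-1/2})=O(m2^{-m}).$$
Hence $\nu(\Psi(\Phi^T(\psi[0])))=O(m2^{-m})$, which is below $m^{-4}$ for large $m$.

(ii) The assumption gives $\|\Psi(y)\|\le4m^{-4}$. Thus $\|\Psi_i(y)\|\le\eta:=5m^{-3}$ for every $i$.

The bound for $i=0$ provides a table $g:\mathbb F^m\to\mathbb F$ with $\|y-\psi[g]\|\le\eta$. For $1\le i\le m$, it follows that $|B_i\psi[g]|$ lies within $2\eta$ of the encoding of some table $z\mapsto\ell_z$. Here $z\in\mathbb F^{m-1}$ indexes the lines in direction $i$, and each $\ell_z$ is an affine function.

Let $g_z$ be the restriction of $g$ to the line $z$. Taking the inner product with this encoding and using (6), we obtain
$$q^{-(m-1)}\sum_z\big|1-\Delta(g_z,\ell_z)-1/q\big|\ge1-2\eta .$$
Therefore $\Delta_i(g)\le2\eta+1/q$, and $\sigma(g)=O(m^{-2})$. By Lemma 2.3 and (5), there is an assignment $w$ with
$$\|y-\psi[\widehat w]\|=O(1/m). \tag{8}$$

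The bound for $i=m+1$ says that $\|\Phi(y)-y\|\le4\eta$. Together with (8) and Lemma 4.2, this gives
$$\|\psi[\widehat{\Gamma w}]-\psi[\widehat w]\|=O(1/m).$$
Encodings of distinct multilinear functions are at distance at least $\sqrt{2(1-m/q)}>1$. For large $m$ we conclude that $\Gamma w=w$, so $w=w^*$. Assertion (ii) now follows from (8) and Lemma 4.2.

Finally, all tables have $O(m)$ variables, so every coordinate has an index of $O(m^2)$ bits. The matrix entries are given by the formulas above. They involve only field operations and the sums of $2^{O(m)}$ terms that define the multilinear extensions. The two fields can be found by exhaustive search for irreducible polynomials. All of this takes space $m^{O(1)}$. □

## 5 Optimality of the parallel time

Fix a rational $\theta\in(0,1]$ and keep the circuit of Sect. 4. Let $t_0$ be the length of $\Phi^T$, and let $D=t_0+O(m)=O(Tm)$ be the length of $\tau\circ\Phi^T$. Put
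$$R=3\lceil\sqrt D\,\rceil,\qquad K=\big\lceil(m^{11}R^2)^{1/(1+\theta)}\big\rceil,\qquad k=\big\lfloor K/(m^5R)\big\rfloor .$$
Since $K^2\ge K^{1+\theta}\ge m^{11}R^2$, we have $k\ge1$, and hence $k\ge K/(2m^5R)$. Consequently
$$K^{1+\theta}=O(Tm^{12}),\qquad\frac RK\le\frac{m^{-5}}{k},\qquad\frac R{K^\theta}\le m^{-5}k. \tag{9}$$

Append to $\tau\circ\Phi^T$ a further $k^2$ scalar folds $y\mapsto|y|$. Write the folds of the resulting chain as $y\mapsto|A_ty+b_t|$, for $1\le t\le D+k^2$. For a block vector $y=(y_1,\dots,y_{D+k^2})$, define
$$(Sy)_t=|A_ty_{t-1}+b_t|,\qquad y_0:=\psi[0].$$
Then $Sy=|Ay+b|$, where $A$ is block subdiagonal and $\|A\|\le1$.

The unique fixed point $\bar y$ of $S$ is the trajectory of the chain. Its first $D$ blocks have norm at most $3$, and its other blocks vanish by Theorem 4.1(i). Hence
$$\|\bar y\|\le R,\qquad\bar y_t=0\quad(t>D). \tag{10}$$

**Lemma 5.1** *Let $m$ be sufficiently large, and let $y\ge0$ satisfy*
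$$\|y-Sy\|\le5m^{-5}/k,\qquad\sum_{t>D}y_t\le2m^{-5}k^2 .$$
*Then $\|\Lambda(y_{t_0})-e_{w^*(z_{\rm out})}\|\le1/2$.*

*Proof* Some $t>D$ satisfies $y_t\le2m^{-5}$. The folds numbered $t_0+1,\dots,t$ compose to $\tau$, and there are at most $k^2+O(m)$ of them. Nonexpansiveness and the Cauchy–Schwarz inequality give
$$\tau(y_{t_0})\le y_t+\sum_{j=t_0+1}^t\|(y-Sy)_j\|\le2m^{-5}+\frac{5m^{-5}\sqrt{k^2+O(m)}}{k}=O(m^{-9/2}).$$
For large $m$ this is at most $m^{-4}$, and Theorem 4.1(ii) applies. □

Note that the proof uses nothing about the first $t_0-1$ blocks of $y$.

Next we replace $S$ by a bifunction. Absolute value equations are known to be equivalent to complementarity problems [24]. We need a version that gives monotonicity and changes residuals only by a constant factor. For $x=(u,v)$, put
$$\xi=A(u+v)+b,\qquad F_1(x)=\tfrac13(u-\xi,\ v+\xi).$$

**Lemma 5.2** *The operator $F_1$ is monotone and $1$-Lipschitz. For $x=(u,v)\ge0$ and $y=u+v$,*
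$$\|y-Sy\|\le5\,r_1(x). \tag{11}$$
*The corresponding bifunction has exactly one equilibrium $x^*=(u^*,v^*)$. It satisfies $u^*+v^*=\bar y$ and $\|x^*\|=\|\bar y\|$.*

*Proof* Let $G_1$ be the linear part of $F_1$. The map $(u,v)\mapsto(-A(u+v),A(u+v))$ has norm at most $2$, so $\|G_1\|\le1$. Moreover,
$$3\langle G_1x,x\rangle=\tfrac12\|u+v\|^2+\tfrac12\|u-v\|^2-\langle A(u+v),u-v\rangle\ge0 .$$
We have $\min\{x,3F_1(x)\}=(u-\xi^+,\,v-\xi^-)$. For $x\ge0$, this vector has norm at most $3r_1(x)$. Its two components add up to $y-Sy$, and $3\sqrt2<5$, which proves (11).

It also follows that $x$ is an equilibrium exactly when $u=\xi^+$ and $v=\xi^-$. This is equivalent to $u=(A\bar y+b)^+$ and $v=(A\bar y+b)^-$, which gives the last assertion. □

**Theorem 5.1** *Fix a rational $\theta\in(0,1]$. From a circuit of size $s$ and depth at most $T\le s$, one can construct in parallel time $(\log s)^{O(1)}$ an instance of $\mathcal P_\theta$ of size $2^{O(\log^2s)}$ with*
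$$K^{1+\theta}=O(T\log^{12}s).$$
*The value of the circuit can be recovered in parallel time $(\log s)^{O(1)}$ from any rational solution of this instance that has quasi-polynomial length. The instance can be chosen in each of the following forms:*

(i) *one monotone bifunction with a unique equilibrium, and the projection onto one halfspace containing that equilibrium;*

(ii) *two monotone bifunctions;*

(iii) *if $\theta=1$, the zero bifunction, one map $x\mapsto|Ax+b|$ with $\|A\|\le1$, and one halfspace projection.*

*Proof* Pad the circuit to $2^m$ gates, with $m=O(\log s)$ sufficiently large.

(i) Take $F_1$ from Lemma 5.2 and the halfspace
$$H=\Big\{(u,v):\sum_{t>D}(u_t+v_t)\le0\Big\}.$$
By (10) and Lemma 5.2, $x^*\in H$ and $\|x^*\|\le R$. Replace $b$ by $b/R$. The rescaled data satisfy Condition 1, and together with $K$ they form the instance.

Let $x'$ be any solution of this instance, and put $x=(u,v)=Rx'$. For the unscaled data, (9) gives
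$$r_1(x)\le m^{-5}/k,\qquad\operatorname{dist}(x,H)\le m^{-5}k .$$
Since $x\ge0$, we have $\operatorname{dist}(x,H)=(\sqrt2\,k)^{-1}\sum_{t>D}(u_t+v_t)$. By (11), the vector $y=u+v$ satisfies both assumptions of Lemma 5.1. The value of the circuit is therefore the index of whichever of $e_0,e_1$ is nearer to $\Lambda(y_{t_0})$.

(ii) Replace the halfspace by the bifunction with operator $F_2(x)=\Pi x$, where $\Pi$ is the orthogonal projection onto the coordinates $u_t,v_t$ with $t>D$. For $x\ge0$ we have $r_2(x)=\|\Pi x\|\ge\operatorname{dist}(x,H)$, and $r_2(x^*)=0$. The argument of (i) applies.

(iii) Use $S$, with $b$ replaced by $b/R$, and the projection onto $\{y:\sum_{t>D}y_t\le0\}$. Condition 1 follows from (10). By (9), every solution multiplied by $R$ satisfies the assumptions of Lemma 5.1.

The bounds on the size and the construction time follow from Theorem 4.1, F1 and $k\le K=2^{O(m)}$. To recover the value, write $y_{t_0}$ over a common denominator and evaluate the $O(m)$ folds of $\Lambda$. Their entries are dyadic, so all numbers keep quasi-polynomial length. By F1 this takes time $m^{O(1)}$. □

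We arrive at the main result.

**Theorem 5.2** *Fix a rational $\theta\in(0,1]$, and consider parallel algorithms as defined in Sect. 2. The following statements are equivalent.*

(i) *For some $e<1+\theta$, the problem $\mathcal P_\theta$ can be solved in time $\widetilde O(K^e)$.*

(ii) *For some $e<1+\theta$, the instances of $\mathcal P_\theta$ of one of the forms in Theorem 5.1 can be solved in time $\widetilde O(K^e)$.*

(iii) *Hypothesis H fails.*

(iv) *For every $e>0$, the problem $\mathcal P_\theta$ can be solved in time $\widetilde O(K^e)$.*

*In particular, if some problem in $\mathrm P$ cannot be solved in linear space, then the least achievable exponent for $\mathcal P_\theta$ is $1+\theta$. For equal tolerances it is $2$.*

*Proof* The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are clear.

Assume (ii), where we may take $e\ge0$. Given a circuit, construct the instance of Theorem 5.1, solve it, and recover the value. The logarithm of the instance size is $O(\log^2s)$. Hence the number of processors is quasi-polynomial in $s$, and the total time is $T^{e/(1+\theta)}(\log s)^{O(1)}$. This proves (iii).

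Assume (iii). By Theorem 3.1, F1 and F2, each output bit of Algorithm 3.1 is the value of a circuit of quasi-polynomial size and depth $\widetilde O(K^{1+\theta})$, which can be constructed in time $\widetilde O(1)$. Evaluate these circuits simultaneously by Lemma 2.2 with $\eta=e/(1+\theta)$. This proves (iv).

The last assertion follows from Lemma 2.2 and Theorem 3.1. □

**Remark 5.1** The halfspace in Theorem 5.1(i) does not change the solution set. Without it, Theorem 3.1 with $\delta=1$ reaches residual $\varepsilon$ in time $\widetilde O(1/\varepsilon)$. Under H, requiring this one redundant inequality to hold within $\varepsilon$ doubles the exponent.

The lower bound also applies to equilibrium selection. Indeed, let $h$ be the outer unit normal of the halfspace. Any $x\in C$ with $r_1(x)\le\varepsilon$ and $\langle h,x\rangle\le\min_{z\in EP(f_1,C)}\langle h,z\rangle+\delta$ solves the instance.

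**Remark 5.2** Theorems 5.1 and 5.2 are unconditional, but the lower bound drawn from them depends on H. By the equivalence, an unconditional proof of that bound would prove H, and hence $\mathrm P\ne\mathrm{NC}$.

The hard instances have quasi-polynomial dimension, so we do not exclude better exponents in time bounds that contain a positive power of the dimension. The matrix $G_1$ in these instances is not symmetric. We make no claim about symmetric systems or about accuracy measured by gap functions.

## 6 Conclusion

For explicit systems satisfying Condition 1, we have shown that residual $\varepsilon$ in one monotone subproblem and residual $\delta\ge\varepsilon$ in the others can be reached in parallel time $\widetilde O(1/(\varepsilon\delta))$. When $\delta$ is a fixed rational power of $\varepsilon$, a polynomial improvement of this bound is equivalent to a polynomial parallel speedup for all circuits.

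Under Hypothesis H, the exponent $2$ in the iteration bound for the parallel hybrid method of [18] therefore reflects the problem itself. No deterministic algorithm with quasi-polynomially many processors, and with time polylogarithmic in the input length, can lower it, even for two subproblems. We do not know whether the hard instances can be taken to have polynomial dimension.
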